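\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Loss}{Loss}
\DeclareMathOperator*{\avg}{avg}

\title{Masking Without Pseudoentropy:\\ Universal Hardness for Quantum Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

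\begin{document}
\maketitle

\begin{abstract}
A label that is hard to predict from a classical input has two certificates of hardness. One is a \emph{masking channel}, which makes the label pseudorandom with little noise. The other is an indistinguishable model with high entropy, and a single such model serves all losses. We determine what remains of this picture when the input is a quantum state. We measure hardness by a one-copy game whose value is log loss for classical inputs and conditional von Neumann entropy for unbounded learners. For labels from a fixed alphabet, we prove the following.
\begin{itemize}
\item Masking survives. The value of the game determines the least noise per copy needed to mask the labels, the rate at which they can be hashed to pseudorandom bits, and the rate at which they can be efficiently compressed.
\item Pseudoentropy does not. Relative to a classical oracle, the von Neumann analogue of the Vadhan--Zheng theorem fails by a constant for a \emph{single bit}, and no indistinguishable model is tight for all losses. For larger constant alphabets, pseudoentropy can be an arbitrarily small fraction of hardness.
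\item A universal model for all losses and all constant numbers of copies always exists if it may be a von Neumann algebra. The obstruction to realizing it on the original qubits is non-amenability.
\end{itemize}
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that no small circuit predicts a label $\bm y\in[k]$ well from an input $\bm x$. Must the pair look like one whose label is really random? For classical inputs the answer is yes. The hardcore lemma \cite{Imp95,Hol05} says so for 0-1 loss, and Vadhan and Zheng proved it for log loss. Throughout, $k$ is a constant, inputs have length $\poly(n)$, and entropy is measured in nats.

\begin{theorem}[Hardness vs Pseudoentropy \cite{VZ12}]\label{thm:vz}
For classical inputs, the following are equivalent.
\begin{itemize}
\item \textbf{(Hardness)} Every polynomial-size forecaster has log loss at least $h-o(1)$.
\item \textbf{(Pseudoentropy)} For every polynomial $s$, every $\eps>0$ and all large $n$, the pair $(\bm x,\bm y)$ is $(s,\eps)$-indistinguishable from a pair with conditional entropy at least $h-\eps$.
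\end{itemize}
\end{theorem}

The indistinguishable model can be made \emph{universal}, meaning tight for many losses at once \cite{CDV24,HV25}. Gopalan, Prabhakaran and Tankala \cite{GPT26} introduced a second certificate, the masking channel, which adds as little noise as possible to make the label pseudorandom. They built universal masking channels from universal models and observed a symmetry between masking and pseudoentropy.

We ask what happens when the input is quantum, as it is for an adversary with quantum side information. The symmetry turns out to break, and masking is the certificate that remains.

\paragraph{From Forecasts to Bets.}
Write a labeled quantum input as $\rho=\sum_y\ket y\bra y\otimes\rho_y$, and let $\rho_X=\sum_y\rho_y$. Log loss is the wrong notion of hardness here: a forecaster must commit to one measurement, so even an unbounded forecaster generally misses the von Neumann entropy $H(Y|X)_\rho$. We instead name a label and a price \emph{before} the learner measures, and ask whether it will bet on that label.

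\begin{definition}[Hardness]\label{def:hard}
For $y\in[k]$ and $\gamma\in(0,1)$, a test $0\le T\le1$ pays $1-\gamma$ for a false negative and $\gamma$ for a false positive. Its expected loss is
\[
(1-\gamma)\tr\rho_y-\tr T(\rho_y-\gamma\rho_X).
\]
Let $L^s_{y,\gamma}(\rho)$ be the least loss of a circuit of size $s$, and let
\[
\Loss_s(\rho)=\sum_y\int_0^1L^s_{y,\gamma}(\rho)\,\frac{d\gamma}{\gamma}.
\]
An ensemble $(\rho_n)$ is \emph{$h$-hard} if $\liminf_n\Loss_{s(n)}(\rho_n)\ge h$ for every polynomial $s$. It is \emph{$h$-easy} if $\limsup_n\Loss_{s(n)}(\rho_n)\le h$ for some polynomial $s$.
\end{definition}

Frenkel's formula \cite{Fre23} gives $\Loss_\infty(\rho)=H(Y|X)_\rho$. Hence pseudoentropy never exceeds hardness. For a classical input, thresholding a forecast $q$ at every $\gamma$ costs exactly $-\ln q_{\bm y}$. So for classical inputs, Definition~\ref{def:hard} agrees with both conditions of Theorem~\ref{thm:vz}.

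\paragraph{Our Contributions.}
\begin{enumerate}[(1)]
\item \textbf{(Sections \ref{sec:i-mask} and \ref{sec:mask})} One-copy hardness gives the exact rates of masking, extraction and compression.
\item \textbf{(Sections \ref{sec:i-sep}, \ref{sec:tree} and \ref{sec:sep})} Relative to an oracle, hardness exceeds pseudoentropy, even for one bit.
\item \textbf{(Sections \ref{sec:i-univ} and \ref{sec:univ})} Every ensemble has a universal model in a von Neumann algebra.
\end{enumerate}

Our circuits take quantum advice. The positive results hold in the plain model and relativize. They determine rates up to arbitrarily small constants, and we do not obtain inverse-polynomial precision. The separations are relative to an oracle, and we do not show that their states are efficiently samplable.

\subsection{Hardness Determines the Least Noise Needed to Mask}\label{sec:i-mask}

Reading a quantum input disturbs it, so our channels act only on labels, $t$ independent copies at a time. Let $\bm\pi$ be a public random permutation of $[k]^t$. Let $\bm z$ be the first $a$ symbols of $\bm\pi(\bm y_1,\dots,\bm y_t)$. The channel $W_a$ applies $\bm\pi$, replaces the last $t-a$ symbols by uniform ones, and applies $\bm\pi^{-1}$. Its output is pseudorandom exactly when $\bm z$ is.

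\begin{theorem}[Hardness vs Masking]\label{thm:mask}
Fix $k$ and $\delta,\eps>0$. For every sufficiently large constant $t$ and every ensemble, the following hold against efficient circuits that receive the $t$ quantum inputs.
\begin{enumerate}[(a)]
\item \textbf{(Hard Case)} Let the ensemble be $h$-hard. If $a\ln k\le t(h-\delta)$, then $\bm z$ is distinguishable from uniform with advantage at most $\eps$, given $\bm\pi$. Moreover, no encoding of the labels with at most $e^{t(h-\delta)}$ values can be decoded with probability above $\eps$.
\item \textbf{(Easy Case)} Let the ensemble be $h$-easy. If $a\ln k\ge t(h+\delta)$, then the labels can be recovered from $(\bm z,\bm\pi)$ with probability at least $1-\eps$. Moreover, if a channel on $[k]^t$ has at most $k^te^{-t(h+\delta)}$ possible outputs per input, then its output is distinguishable from uniform with advantage at least $1-\eps$.
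\end{enumerate}
\end{theorem}

So the noise needed for masking is $\ln k-h$ per copy, and one channel attains it for all ensembles of that hardness. A second hashing step gives cryptographic security at the same rate.

\begin{corollary}[Extraction]\label{cor:ext}
Let the ensemble be $h$-hard and let $\delta>0$. There are a constant $t$ and an efficient seeded function that maps the labels of $tn$ copies to $\lfloor tn(h-\delta)/\ln2\rfloor$ bits, such that no efficient circuit holding the inputs and the seed distinguishes these bits from uniform with non-negligible advantage.
\end{corollary}

\subsection{Hardness Without Pseudoentropy}\label{sec:i-sep}

Classically, Corollary~\ref{cor:ext} is proved by applying the leftover hash lemma to the model of Theorem~\ref{thm:vz}. For quantum inputs that model need not exist. Below, a model $\sigma$ is any labeled state on the same registers as $\rho_n$. It need not have the same input marginal or be efficiently preparable.

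\begin{theorem}[One Bit]\label{thm:bit}
There are a classical oracle, constants $h,c>0$ and an $h$-hard ensemble with $k=2$ such that the following holds. For every polynomial $s$ and all large $n$, every $\sigma$ that is $(n^7,c)$-indistinguishable from $\rho_n$ satisfies both:
\begin{enumerate}[(a)]
\item \textbf{(Low Entropy)} $H(Y|X)_\sigma\le h-c$;
\item \textbf{(Not Universal)} $L^\infty_{1,\gamma}(\sigma)\le L^{s(n)}_{1,\gamma}(\rho_n)-c$ for some $\gamma\in\{0.2,0.3,\dots,0.8\}$.
\end{enumerate}
\end{theorem}

By Corollary~\ref{cor:ext}, this bit yields more pseudorandomness than it has pseudoentropy. Larger alphabets make the gap almost total.

\begin{theorem}[Constant Alphabets]\label{thm:large}
For every $\eps\in(0,1)$ there are $k$, $c>0$, a classical oracle and an ensemble with the following properties.
\begin{enumerate}[(a)]
\item The ensemble is $(1-\eps)\ln k$-hard, and efficient circuits guess the label with probability at most $\eps$.
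\item For all large $n$, every $\sigma$ that is $(n^7,c)$-indistinguishable from $\rho_n$ has $H(Y|X)_\sigma\le\eps\ln k$, and its label can be guessed with probability at least $1-\eps$.
\end{enumerate}
\end{theorem}

In Theorem~\ref{thm:large}, the input is the uniform superposition over an edge of a colored hypertree, and the label is the edge's color. A short test forces every model to have this form. In a finite hypertree, all but one vertex of each edge have it as their parent edge, so measuring a vertex nearly reveals the label. But that requires knowing which way the root lies.

The difficulty is that the tree has polynomial depth, so a circuit can walk to the leaves and use their distance to orient itself. We prevent this with nested dead ends. They are so sparse that the tree looks almost the same from adjacent vertices, yet reaching its true depth takes exponentially many queries.

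\subsection{A Universal Model}\label{sec:i-univ}

Theorem~\ref{thm:bit} rules out a universal model on the original qubits. One exists in a larger class of objects. We fix a nonprincipal ultrafilter $\U$ on $\mathbb N$, which is a consistent way to pass to subsequences.

\begin{theorem}[Universal Model]\label{thm:univ}
For every ensemble there is a von Neumann algebra $M$ with normal positive functionals $\varphi_1,\dots,\varphi_k$ such that the following holds for every constant $t$ and every finite outcome set. The tables
\[
\lim_\U\tr\bigl(E_j\,\rho_{y_1}\otimes\dots\otimes\rho_{y_t}\bigr)
\]
of efficient measurements $(E_j)$ form a dense subset of the tables $(\varphi_{y_1}\otimes\dots\otimes\varphi_{y_t})(E_j)$ of all measurements in $M^{\bar\otimes t}$.
\end{theorem}

In our separations, efficient circuits see no more than the algebra of a free product of cyclic groups. A tight model on qubits would make that group amenable.

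\subsection{Related Work}

\paragraph{Classical Inputs.} Besides the works above, versions of the hardcore lemma and of Theorem~\ref{thm:vz} are known for quantum circuits acting on classical data \cite{BS26,Cert26}. Our use of an asymptotically best efficient predictor, at the price of constant precision, follows Haitner et al.\ \cite{HNOSS18}.

\paragraph{Quantum Inputs.} Chen, Chung, Lai, Vadhan and Wu \cite{CCLVW17} defined quantum pseudo-min-entropy and refuted a quantum dense model theorem. They left open whether unpredictability implies pseudoentropy for short labels. Theorem~\ref{thm:large} answers no relative to an oracle, even for their relaxed notion. Operational computational entropies are developed in \cite{AA25,AHRA25}. For unbounded adversaries, the rates in Theorem~\ref{thm:mask} are due to \cite{DW03,RK05}. Privacy amplification and compression in von Neumann algebras are treated in \cite{BFS16}, and the arguments of Section~\ref{sec:rates} are standard in kind.

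\paragraph{Operator Algebras.} Frenkel's formula was connected to sufficiency by Jen\v cov\'a \cite{Jen24}. Our proof of Theorem~\ref{thm:bit} is an elementary instance of two classical ideas: equality in data processing yields a conditional expectation \cite{Pet86}, and such expectations witness amenability \cite{Con76}.

\paragraph{Oracle Techniques.} Random vertex names come from \cite{CCDFGS03}. Our removal of quantum advice adapts the salting arguments of \cite{CGLQ20,Liu23}.

\subsection{AI Methodology}
This paper, including its proofs, was produced by an AI model. It has not been checked by a referee or a proof assistant.

\section{Preliminaries}

\subsection{Circuits}

A circuit of size $s$ has at most $s$ gates and an arbitrary advice state on at most $s$ qubits. Oracle gates are charged their width. \emph{Efficient} means of size $\poly(n)$. Two states are $(s,\eps)$-indistinguishable if no circuit of size $s$ has advantage above $\eps$. Constant bounds on the errors or advantages of efficient circuits refer to $\limsup_n$.

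Say that $V$ is \emph{$(s,C)$-encoded} if $V=C\bra\alpha W\ket\alpha$ for a unitary circuit $W$ of size $s$ and an advice state $\ket\alpha$. The next fact follows from singular value amplification and transformation \cite{GSLW19}. The rotations about $\ket\alpha$ that these use can be performed with extra copies of $\ket\alpha$ \cite{LMR14}.

\begin{fact}\label{fact:qsvt}
Let $V,V_1,\dots,V_r$ be $(s,C)$-encoded. Circuits of size $\poly(s,C,r,1/\eta)$ can perform:
\begin{enumerate}[(i)]
\item a measurement with effects $E_j\ge V_j^\dagger V_j-\eta$, if $\sum_jV_j^\dagger V_j\le1$;
\item a test within $\eta$ of $F(V)$, if $V$ is Hermitian and $F:\mathbb R\to[0,1]$ is $1$-Lipschitz.
\end{enumerate}
\end{fact}

\begin{fact}[Hybrid Method \cite{BBBV97}]\label{fact:bbbv}
Let oracles $O,O'$ differ only on a set $S$. The final states of an algorithm under $O$ and $O'$ are at distance at most $2\sum_i\sqrt{p_i}$, where $p_i$ is the probability that measuring the $i$th query of the $O$-run gives an element of $S$.
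\end{fact}

To bound a $\limsup$, it suffices to bound the limit along every nonprincipal $\U$. Likewise, suppose that for every $\U$ some efficient circuit family has $\U$-limit error below $\eps$. Then one efficient family has error at most $\eps$ for all large $n$. Otherwise there are $n_1<n_2<\cdots$ such that size $n_j^j$ fails at $n_j$, and any $\U$ containing $\{n_j\}$ gives a contradiction.

\subsection{Von Neumann Algebras}

We use the GNS construction, Kaplansky's density theorem and the commutation theorem $(M\bar\otimes N)'=M'\bar\otimes N'$ \cite{Tak}. We write $D$ for Araki's relative entropy. For densities $a,b$ with respect to a trace $\tau$, it equals $\tau(a\ln a-a\ln b)$.

\begin{fact}[{\cite{Kos86}, \cite[Chapter 5]{OP93}}]\label{fact:mod}
Let $\varphi\le\psi$ be normal positive functionals with $\varphi(1)=1$. Let $\bm r,\bm r_1,\bm r_2,\dots$ be independent samples from the spectral measure of their relative modular operator at the vector representing $\varphi$. Then $\E\ln\bm r=-D(\varphi\|\psi)$, and for all $t$ and $\lambda>0$,
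\[
K_t(\lambda):=\inf_V\Bigl[\varphi^{\otimes t}\bigl((1-V)^\dagger(1-V)\bigr)+\lambda\,\psi^{\otimes t}(VV^\dagger)\Bigr]
=\E\frac{\lambda\bm r_1\cdots\bm r_t}{1+\lambda\bm r_1\cdots\bm r_t}.
\]
\end{fact}

Let $\varphi_1,\dots,\varphi_k$ be normal positive functionals on $M$ whose sum $\psi$ is a state. Define
\[
H(Y|M)=-\sum_yD(\varphi_y\|\psi),\qquad
L_{y,\gamma}(M)=\inf_{0\le T\le1}\bigl[(1-\gamma)\varphi_y(1)-(\varphi_y-\gamma\psi)(T)\bigr].
\]
All versions of $L_{y,\gamma}$ in this paper are $1$-Lipschitz in $\gamma$ and lie in $[0,\min(\gamma,1-\gamma)]$.

\begin{lemma}[Frenkel's Formula]\label{lem:frenkel}
$H(Y|M)=\sum_y\int_0^1L_{y,\gamma}(M)\,d\gamma/\gamma$.
\end{lemma}

Frenkel \cite{Fre23} proved this for matrices. Our algebras need not be approximable by matrices, so Appendix~\ref{sec:app} gives a general proof.

\section{A General Framework}\label{sec:univ}

Let $\A$ consist of all sequences $(V_n)$ of operators on the input that are $(\poly(n),O(1))$-encoded. This is a unital $*$-algebra: products use independent advice, and linear combinations use a control qubit in the advice. It contains the effects of efficient measurements.

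We need one more closure property. Let $E$ be an efficient effect on $t$ inputs, and let $\theta$ be an operator of bounded trace norm on all but one of them. Then
\begin{equation}\label{eq:slice}
\text{the \emph{slice} }\tr_{\mathrm{rest}}[E(1\otimes\theta)]\text{ belongs to }\A\text{ and has norm at most }\|\theta\|_1.
\end{equation}
Indeed, $\theta$ is a bounded linear combination of four states, which can be supplied as advice.

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Define $\varphi_y(V)=\lim_\U\tr(V\rho_y)$ on $\A$, and let $\psi=\sum_y\varphi_y$. Let $M$ be the von Neumann algebra generated by $\A$ in the GNS representation of $\psi$, with cyclic vector $\xi$. Since $|\varphi_y(V)|\le\|V^\dagger\xi\|$, there is a vector $\zeta_y$ of norm at most $1$ with $\varphi_y(V)=\langle\xi,V\zeta_y\rangle$. This formula extends $\varphi_y$ to a normal positive functional on $M$.

\emph{Measurements in the model can be approximated.}
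Complete the algebraic tensor power $\A^{\odot t}$ in the seminorm $\lim_\U\|\cdot\|$. The state $\psi^{\otimes t}$ is bounded for this seminorm, and its GNS representation generates $M^{\bar\otimes t}$. Let $(E_j)$ be a measurement in $M^{\bar\otimes t}$. By Kaplansky's theorem, the column $(\sqrt{E_j})_j$ is a strong limit of columns $(V_j)_j$ over $\A^{\odot t}$ of seminorm less than $1$.

Fact~\ref{fact:qsvt}(i) gives efficient effects that are at least $V_j^\dagger V_j-\eta$ for $\U$-almost all $n$. Every entry of their table is at least the desired entry, up to an arbitrarily small error. The two tables have the same total, so they are close.

\emph{Efficient measurements belong to the model.}
Given an efficient effect $E$ on $t$ inputs, define $\tilde E$ on the $t$th tensor power of the GNS space by
\[
\langle A\xi^{\otimes t},\tilde EB\xi^{\otimes t}\rangle=\lim_\U\tr(A^\dagger EB\,\rho_X^{\otimes t}),\qquad A,B\in\A^{\odot t}.
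\]
The map $E\mapsto\tilde E$ is unital and positive, so it sends measurements to measurements. Take a matrix element of $\tilde E$ on all factors but one, between vectors $A\xi^{\otimes(t-1)}$ and $B\xi^{\otimes(t-1)}$. The result represents the slice of $E$ by $B\rho_X^{\otimes(t-1)}A^\dagger$, so it lies in $M$ by \eqref{eq:slice}. Therefore $\tilde E$ commutes with $M'$ on each factor, and $\tilde E\in M^{\bar\otimes t}$.

To compare tables, choose $B_y\in\A$ with $\|B_y\xi-\zeta_y\|\le\eta$. Then $\lim_\U\|B_y\rho_X\|_1\le1+\eta$, and every $V\in\A$ satisfies
\[
\bigl|\lim_\U\tr V(\rho_y-B_y\rho_X)\bigr|\le\eta\lim_\U\|V\|.
\]
Replace each $\rho_{y_i}$ by $B_{y_i}\rho_X$, one at a time. By \eqref{eq:slice}, this changes $\lim_\U\tr(E\bigotimes_i\rho_{y_i})$ by at most $t\eta(1+\eta)^t$. The resulting value is $\langle\xi^{\otimes t},\tilde E\bigotimes_iB_{y_i}\xi\rangle$, which tends to $(\bigotimes_i\varphi_{y_i})(\tilde E)$ as $\eta\to0$.
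\end{proof}

\begin{corollary}\label{cor:H}
The entropy $H(Y|M)$ is the infimum of $\lim_\U\Loss_{s(n)}(\rho_n)$ over polynomials $s$.
\end{corollary}

\begin{proof}
The case $t=1$ gives $\inf_s\lim_\U L^s_{y,\gamma}=L_{y,\gamma}(M)$. These functions are $1$-Lipschitz and at most $\gamma$, so a finite grid of prices controls the integrals. One polynomial serves the whole grid. Now apply Lemma~\ref{lem:frenkel}.
\end{proof}

\section{Hardness and Masking}\label{sec:mask}

\subsection{Deriving the Rates}\label{sec:rates}

Let $H=H(Y|M)$. In this subsection, $y$ ranges over $[k]^t$ and $\varphi_y$ is the corresponding product functional. For a family $B=(B_y)$ in $M^{\bar\otimes t}$, put
\[
\hat\varphi(B)=\sum_y\varphi_y(B_y),\qquad\hat\psi(B)=\sum_y\psi^{\otimes t}(B_y).
\]
Think of $B$ as a list of candidate labels. Then $\hat\varphi(B)$ is the probability that the list contains the true labels, and $\hat\psi(B)$ is its expected length.

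\begin{lemma}\label{lem:list}
For all $t\ge t_0(k,\delta,\eta)$:
\begin{enumerate}[(a)]
\item every Hermitian contraction $B$ with $\hat\psi(B^2)\le e^{t(H-\delta)}$ has $|\hat\varphi(B)|\le\eta$;
\item some projection $T$ has $\hat\psi(T)\le e^{t(H+\delta)}$ and $\hat\varphi(T)\ge1-\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Fact~\ref{fact:mod} to the one-copy versions of $\hat\varphi\le\hat\psi$, so that $\E\ln\bm r=H$. Taking $V=1$ and $\lambda\to0$ gives $\E\bm r\le k$. Also
\[
K_1(\lambda)\ge\min_{v\in\C}\bigl(|1-v|^2+\lambda|v|^2\bigr)=\frac{\lambda}{1+\lambda},
\]
and letting $\lambda\to\infty$ gives $\E[1/\bm r]\le1$. Hence $\E\ln^2\bm r\le k+1$. By Chebyshev's inequality, $K_t(e^{-t(H-\delta/2)})\to1$ and $K_t(e^{-t(H+\delta)})\to0$, uniformly over models.

For (a), let $\beta=\hat\varphi(B)$. Taking $V=\beta B$ gives $K_t(e^{-t(H-\delta/2)})\le1-\beta^2+e^{-t\delta/2}$, so $\beta\to0$.

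For (b), choose $V$ of value at most $\eta/4$ in $K_t(e^{-t(H+\delta)})$. Let $T$ be the spectral projection of $VV^\dagger$ above $\eta/4$. Then $\hat\psi(T)\le(4/\eta)\hat\psi(VV^\dagger)\le e^{t(H+\delta)}$. If $\hat\xi$ represents $\hat\varphi$, then
\[
\|(1-T)\hat\xi\|\le\|(1-T)V\|+\|(1-V)\hat\xi\|\le\sqrt\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mask}]
Fix $\U$. By Theorem~\ref{thm:univ}, it suffices to prove each claim in the model. Encodings, and the supports of channels, range over finite sets, so they are constant along $\U$. By Corollary~\ref{cor:H}, $H\ge h$ in the hard case and $H\le h$ in the easy case. Let $\eta$ be small compared with $\eps$. Let $K=k^a$, and let $f_\pi(y)$ be the first $a$ symbols of $\pi(y)$. All pairs $y\ne y'$ collide under $f_{\bm\pi}$ with the same probability $q\le1/K$.

\emph{Pseudorandomness.} Let $D_{\pi,z}$ be the distinguisher's effect minus its average over $z$. The advantage is $|\hat\varphi(B)|$, where $B_y=\E D_{\bm\pi,f_{\bm\pi}(y)}$. For scalars $(v_y)$, let $(Jv)_{\pi,z}$ be $\sum_{y:f_\pi(y)=z}v_y$ minus its average over $z$. Then
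\[
\E\sum_z|(Jv)_{\bm\pi,z}|^2=(1-q)\|v\|^2+(q-1/K)\Bigl|\sum_yv_y\Bigr|^2\le\|v\|^2.
\]
So $J^\dagger$ is a contraction, and it remains one on vector-valued families. For any vector $\chi$, it maps $(D_{\pi,z}\chi)$ to $(B_y\chi)$. Thus $\sum_yB_y^2\le\E\sum_zD_{\bm\pi,z}^2\le K$, and Lemma~\ref{lem:list}(a) applies.

\emph{Incompressibility.} Let $B_y$ be the effect with which the decoder outputs $y$ on the encoding of $y$. Then $\sum_yB_y^2\le\sum_yB_y\le e^{t(h-\delta)}$, and Lemma~\ref{lem:list}(a) applies again.

\emph{Recovery.} Take $T$ from Lemma~\ref{lem:list}(b) with $\delta/2$ in place of $\delta$. Given $(\pi,z)$, let $S=\eta+\sum_{y:f_\pi(y)=z}T_y$, and output such a $y$ with effect $S^{-1/2}T_yS^{-1/2}$. The Hayashi--Nagaoka inequality \cite{HN03} gives
\[
1-S^{-1/2}T_yS^{-1/2}\le2(1-T_y)+4(S-T_y).
\]
So the expected error is at most $6\eta+4\hat\psi(T)/K\le6\eta+4e^{-t\delta/2}$.

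\emph{Less noise does not mask.} For an output $y'$ of the channel, let $S_{y'}$ be the sum of $T_y$ over inputs $y$ that can produce $y'$. Use the test $S_{y'}(S_{y'}+\eta)^{-1}$. By operator monotonicity it is at least $T_y/(1+\eta)$ for each such $y$, so it accepts the real output with probability at least $(1-\eta)/(1+\eta)$. It is also at most $S_{y'}/\eta$. So it accepts a uniform $y'$ with probability at most $e^{-t(h+\delta)}\hat\psi(T)/\eta\le e^{-t\delta/2}/\eta$.
\end{proof}

\subsection{Negligible Advantage}

A label that is already almost pseudorandom does have a model on the original qubits.

\begin{lemma}\label{lem:near}
Let $\rho$ have a label in $[K]$ that efficient circuits distinguish from uniform with advantage at most $\eps<1/5$. For every polynomial $p$ and all large $n$, the state $\rho_n$ is $(p,1/p)$-indistinguishable from a state within trace distance $\sqrt{5\eps}$ of one with an independent uniform label.
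\end{lemma}

\begin{proof}
Let $f=1-5\eps$, and let $\Pi$ project the label register onto the uniform superposition. Consider the states obtained by measuring the label of some $\theta$ with $\tr\Pi\theta\ge f$. They form a compact convex set, and by gentle measurement they satisfy the distance bound.

Suppose that none is indistinguishable from $\rho_n$. The minimax theorem gives a mixture $D=\bigoplus_zD_z$ of size-$p$ tests with $\tr D\theta\ge\tr D\rho_n+1/p$ for every such $\theta$. By Lagrange duality, there are $\mu\ge0$ and $c$ with
\[
D\ge c+\mu\Pi,\qquad c+\mu f\ge\tr D\rho_n+1/p.
\]
These imply $\mu\ge1/p$ and $-\mu\le c\le1$. Put $G=(D-c)/\mu$, so that $G\ge\Pi$ and $\tr G\rho_n\le f$. The first inequality makes $G$ invertible and gives $\avg_zG_z^{-1}\le1$.

By Jensen's inequality, the test $(1+G)^{-1}$ accepts $\rho_n$ with probability at least $1/(1+f)$. Since $1/(1+x)\le(1+1/x)/4$, it accepts an independent uniform label with probability at most $1/2$. The advantage is at least $5\eps/4$. A universal circuit, with advice naming the test, runs the mixture $D$ to any inverse-polynomial accuracy. So Fact~\ref{fact:qsvt}(ii) implements $(1+G)^{-1}$ efficiently within $\eps/20$. This can happen for only finitely many $n$.
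\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ext}]
Choose $\eps$ small and then $t$ large, and let $a=\lfloor t(h-\delta/3)/\ln k\rfloor$. Compute $\bm z$ on each of $n$ blocks of $t$ copies, and apply a two-universal hash to the results.

Fix any polynomial $p$. By Theorem~\ref{thm:mask}(a) and Lemma~\ref{lem:near}, each block's $\bm z$, together with its inputs and permutation, is $(p,1/p)$-indistinguishable from a model $\sigma$. Continuity of conditional entropy \cite{Win16} shows that $\sigma$ has entropy at least $(1-O(\sqrt\eps))a\ln k-O(1)\ge t(h-2\delta/3)$. By quantum equipartition \cite{TCR09} and the leftover hash lemma \cite{RK05}, the hash of $\sigma^{\otimes n}$ is exponentially close to uniform.

A hybrid argument, with the other blocks as advice, bounds the advantage of an efficient distinguisher by $2n/p+2^{-\Omega(n)}$ for all large enough polynomials $p$.
\end{proof}

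\section{Trees That Hide Their Root}\label{sec:tree}

\subsection{Nested Dead Ends}

Let $p=n^{-2}$ and $\Lambda=n^5$. Take finitely many infinite trees of constant branching, with roots at depth $1$. For each $j\in[n]$, give each node a \emph{$j$-mark} independently with probability $p$. A $j$-mark on a node kills all its descendants at distance at least $(j-1)\Lambda$. Each node is its own descendant at distance $0$.

A node is \emph{$j$-alive} if no mark of type at most $j$ kills it, and \emph{alive} if it is $n$-alive. Ancestors of $j$-alive nodes are $j$-alive. Algorithms in this subsection are computationally unbounded. They may ask, in superposition and under control, whether a node is $j$-alive. They do not see the marks.

\begin{lemma}\label{lem:deep}
An algorithm making fewer than $2^{j-1}$ queries outputs a $j$-alive node of depth greater than $j\Lambda$ with probability at most $\delta_j^2$, where $\delta_j=2^{j^2}(1-p)^{\Lambda/2}$.
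\end{lemma}

\begin{proof}
We use induction on $j$, for all numbers of trees at once. For $j=1$ there are no queries, and the output needs more than $\Lambda$ unmarked ancestors.

For $j\ge2$, let $q=2^{j-2}$. Split the run into a first phase of $q$ queries and a second phase of fewer than $q$. Call marks of type below $j$ \emph{lower}. We change the first phase twice, measuring the changes in root mean square over the marks.

\emph{Truncation.} In the first phase, report every node of depth greater than $(j-1)\Lambda$ as dead. Given the $j$-marks, the original phase is an algorithm querying $(j-1)$-aliveness. By induction, each of its queries hits a changed node with probability at most $\delta_{j-1}^2$. By Fact~\ref{fact:bbbv}, the state moves by at most $2q\delta_{j-1}$. No $j$-mark affects the remaining depths, so the new phase is independent of the $j$-marks.

\emph{Resampling.} Let $S$ be the set of nodes at depth $\Lambda+1$ none of whose proper ancestors has a $j$-mark. In the first phase only, replace the lower marks in the subtrees rooted at $S$ by fresh ones. Any fixed node lies in these subtrees with probability at most $(1-p)^\Lambda$, independently of the truncated run. So the state moves by at most $2q(1-p)^{\Lambda/2}$.

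Now condition on all randomness except the original lower marks in those subtrees. The state entering the second phase is fixed. A node below $S$ is $j$-alive exactly when it is $(j-1)$-alive within its own subtree and a known condition holds. The status of every other node is known. So the second phase is an algorithm with fewer than $q$ queries against a fresh forest rooted at $S$.

A $j$-alive node of depth greater than $j\Lambda$ descends from $S$. Within its subtree it is $(j-1)$-alive and has depth greater than $(j-1)\Lambda$. By induction, it is found with probability at most $\delta_{j-1}^2$. The original success probability therefore has square root at most
\[
(2q+1)\delta_{j-1}+2q(1-p)^{\Lambda/2}\le5q\delta_{j-1}\le\delta_j.\qedhere
\]
\end{proof}

Since $\delta_n\le2^{n^2}e^{-n^3/2}$, Fact~\ref{fact:bbbv} gives the following.

\begin{corollary}\label{cor:trunc}
For large $n$, deleting all nodes of depth greater than $n^6$ changes the acceptance probability of any $2^{n-1}$-query algorithm by at most $2^{-n}$.
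\end{corollary}

\subsection{The Oracle}

Let $\Gamma$ be the free product of $d$ cyclic groups $\Gamma_j=\langle s_j\rangle$ of order $m$. Its elements are \emph{vertices}, and the cosets $v\Gamma_j$ are \emph{edges of color $j$}. This is a hypertree, and we root it at the identity. Write $|g|$ for the number of edges on the path from the identity to $g$.

The edges form $d$ rooted trees of branching $(m-1)(d-1)$. Mark them as above. Let $G_\infty$ be the set of alive edges, and let $G$ be its truncation to depth $n^6$. Name the vertices within distance $2n^6$ of the identity by a random injection $\nu$ into strings of length $O(n^6)$. Let $U_j$ be the permutation of strings that sends $\nu(v)$ to $\nu(vs_j)$ when $v\Gamma_j\in G$, and fixes all other strings.

The oracle at length $n$ evaluates the maps $U_j$ for $N=2^n$ independent copies $(G_i,\nu_i)$, selected by an index $i$. Since $U_j^m=1$, a circuit can apply $U_j$ in place with $O(1)$ queries.

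Fix a constant $r$. For finitely supported $f\in\C^r\otimes\ell^2(\Gamma)$ and large $n$, define
\[
\ket{f_i}=\sum_{c,v}f(c,v)\ket{i,c,\nu_i(v)},\qquad\rho[f]=\avg_i\ket{f_i}\bra{f_i}.
\]
Given $\U$, an efficient test $T$ defines an operator $0\le\tilde T\le1$ on $\C^r\otimes\ell^2(\Gamma)$ by $\langle f,\tilde Tf\rangle=\lim_\U\tr T\rho[f]$.

\begin{lemma}[Root Hiding]\label{lem:hide}
With probability $1$ over the oracle:
\begin{enumerate}[(a)]
\item for every efficient test $T$ and every $\U$, the operator $\tilde T$ commutes with left translation by $\Gamma$;
\item for each fixed radius, the fraction of copies missing an edge within that radius of the identity tends to $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
An edge carries some mark with probability at most $1/n$. So (b) follows from Hoeffding's inequality and the Borel--Cantelli lemma.

For (a), fix $g\in\Gamma$ and a finitely supported unit vector $f$. We show that, almost surely, all efficient circuits distinguish $\rho[f]$ from $\rho[gf]$ with advantage $o(1)$. Countably many pairs $(f,g)$ suffice, by polarization.

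\emph{One copy.} Suppose that no edge on the path from the identity to $g^{-1}$ is marked. Then rooting at either vertex gives the same alive edges, because an edge's two lists of ancestors differ only along that path. The law of the marks is translation invariant. Hence $G_\infty$ and $g^{-1}G_\infty$ are at total variation distance at most $|g|/n$. By Corollary~\ref{cor:trunc}, algorithms with $2^{n-1}$ queries distinguish $G$ from $g^{-1}G$ with advantage $O(1/n)$.

Because names are random, the oracle and state built from $(G,gf)$ have the same law as those built from $(g^{-1}G,f)$. A simulator can choose $\nu$ itself, prepare the state, and answer each oracle query with two edge queries. So an algorithm with $2^{n-2}$ queries, and with advice independent of this copy, identifies which state it holds with probability at most $\beta=1/2+O(1/n)$.

\emph{Advice.} Fix the oracle at all other lengths. Let $Q=\lceil2^{n/10}\rceil$. For large $n$, a single universal algorithm with $Q$ queries and $Q$ advice qubits simulates any efficient circuit to error $o(1)$. Its best success probability is $\|F\|$. Here $F=\avg_iF_i$, and $0\le F_i\le1$ is the success operator on the advice when the challenge comes from copy $i$.

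Say that a function of the $N$ copies has \emph{degree} at most $e$ if it is a sum of functions that each depend on at most $e$ copies. The entries of $F$ have degree at most $2Q+1$. Let $\chi$ be an advice-valued function of degree at most $e$, and let $\E_i$ average over copy $i$. The Efron--Stein decomposition gives
\[
\avg_i\E\|\chi-\E_i\chi\|^2\le(e/N)\,\E\|\chi\|^2.
\]
The one-copy bound applies to the advice $\E_i\chi$, so $\E\langle\E_i\chi,F_i\E_i\chi\rangle\le\beta\,\E\|\chi\|^2$. By the triangle inequality,
\[
\E\langle\chi,F\chi\rangle\le\beta'\,\E\|\chi\|^2,\qquad\beta'=\bigl(\sqrt\beta+\sqrt{e/N}\bigr)^2.
\]
Apply this to the columns of $F^{nQ}$, for which $\beta'=1/2+O(1/n)$. With $\mu_l=\E\tr F^l$, it gives $\mu_{2nQ+1}\le\beta'\mu_{2nQ}$. The ratios $\mu_{l+1}/\mu_l$ are nondecreasing by Cauchy--Schwarz, so $\mu_{2nQ}\le2^Q\beta'^{\,2nQ}$. Markov's inequality yields
\[
\Pr\bigl[\|F\|>(1+1/n)\beta'\bigr]\le2^{-Q},
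\]
and Borel--Cantelli finishes the proof.
\end{proof}

\section{Separating Hardness From Pseudoentropy}\label{sec:sep}

Fix an oracle satisfying Lemma~\ref{lem:hide}. Let $u_j\ket v=\ket{vs_j}$. Let $\mathcal P$ be the $*$-algebra generated by the $u_j$ and the $r\times r$ matrices. The commutant $\M$ of left translation is the von Neumann algebra generated by $\mathcal P$, and it has the trace $\tau(x)=\sum_c\bra{c,1}x\ket{c,1}$.

Given $w_y\in\mathcal P$, put $a_y=w_yw_y^\dagger$ and $a=\sum_ya_y$, and assume $\tau(a)=1$. Define an ensemble by
\[
\rho_y=\sum_c\rho\bigl[w_y\ket{c,1}\bigr].
\]
By Lemma~\ref{lem:hide}(a), every efficient test $T$ satisfies
\begin{equation}\label{eq:eff}
\tilde T\in\M,\qquad\lim_\U\tr T\rho_y=\tau(\tilde Ta_y).
\end{equation}
Thus $\liminf_nL^s_{y,\gamma}(\rho_n)\ge L_{y,\gamma}(\M)$ for every polynomial $s$. By Fatou's lemma and Lemma~\ref{lem:frenkel}, the ensemble is $h$-hard for
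\begin{equation}\label{eq:h}
h=H(Y|\M)=\tau(a\ln a)-\sum_y\tau(a_y\ln a_y).
\end{equation}

\subsection{Constant Alphabets}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Take $m\ge8/\eps$, $d=k\ge m^{4/\eps}$ and $r=1$. Let $\Pi_y=\frac1m\sum_{l<m}u_y^l$, which is a projection of trace $1/m$. Set $w_y=\sqrt{m/k}\,\Pi_y$. The input with label $y$ is then the uniform superposition over the names in $\Gamma_y$, in a random copy.

We have $a_y\le m/k$, so \eqref{eq:eff} bounds the efficient guessing probability by $m/k\le\eps$. Also $\tau(a\ln a)\ge0$ by Jensen's inequality. So \eqref{eq:h} gives $h\ge\ln(k/m)\ge(1-\eps)\ln k$.

Consider the test that reads the label $y$ and projects onto the span of the uniform superpositions over edges of color $y$ that are present. It checks that $U_y$ moves the name and fixes the state, so it has size $O(n^6)$. By Lemma~\ref{lem:hide}(b), $\rho_n$ passes with probability $1-o(1)$. Let $c=\eps^2/128$. Any $(n^7,c)$-indistinguishable $\sigma$ passes with probability at least $1-2c$. It is therefore within trace distance $\eps/8$ of a state that always passes.

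On such a state, measure the index and name, and output the color of the edge leading from that vertex toward the root. The measured vertex is uniform within some edge of color $y$. That edge leads toward the root from $m-1$ of its $m$ vertices. So the error on $\sigma$ is at most $1/m+\eps/8\le\eps/4$. Data processing and Fano's inequality give $H(Y|X)_\sigma\le\ln2+(\eps/4)\ln k\le\eps\ln k$.
\end{proof}

\subsection{One Bit}

Take $m=2$, $d=3$ and $r=4$, so that the $u_j$ are involutions. Use labels $\{0,1\}$. For a small absolute constant $\kappa>0$, define
\[
A=\begin{pmatrix}0&1&1&1\\1&0&u_1&u_2\\1&u_1&0&u_3\\1&u_2&u_3&0\end{pmatrix},\qquad
w=1+\kappa A,\qquad P=\mathrm{diag}(p_1,\dots,p_4),\quad p_i=\frac i5.
\]
With $Z=\tau(w^2)$, let $w_1=w\sqrt{P/Z}$ and $w_0=w\sqrt{(1-P)/Z}$. Put
\[
\Delta_\gamma=a_1-\gamma a=w(P-\gamma)w/Z.
\]
This operator has closed range, so $0$ is not an accumulation point of its spectrum. Its positive and null spectral projections $E^+_\gamma$ and $E^0_\gamma$ therefore lie in the norm closure of $\mathcal P$.

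Let $\mathcal B$ be the algebra of all bounded operators on $\C^4\otimes\ell^2(\Gamma)$. The next lemma says that a state on $\mathcal B$ extending ours must admit better tests.

\begin{lemma}\label{lem:rigid}
Let $\kappa$ be small enough. Let $\varphi_0,\varphi_1$ be positive functionals on $\mathcal B$ with $\varphi_y(x)=\tau(xa_y)$ for $x\in\mathcal P$, and put $\theta_\gamma=\varphi_1-\gamma(\varphi_0+\varphi_1)$. Then for some $\gamma\in\{0.2,0.3,\dots,0.8\}$, the projection $E^+_\gamma$ does not maximize $\theta_\gamma(T)$ over $0\le T\le1$ in $\mathcal B$.
\end{lemma}

\begin{proof}
Suppose that it is a maximizer for all seven prices. We multiply functionals as if they were density matrices: $x\theta x'$ denotes $T\mapsto\theta(x'Tx)$.

If a projection $E$ maximizes a Hermitian functional $\theta$, then $E\theta=\theta E$, as one sees by differentiating along unitary conjugations of $E$. Also $E\theta E\ge0\ge(1-E)\theta(1-E)$. Here $\theta_\gamma(E^0_\gamma)=0$, so both $E^+_\gamma$ and $E^+_\gamma+E^0_\gamma$ are maximizers. It follows that
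\begin{equation}\label{eq:opt}
E^+_\gamma\theta_\gamma=\theta_\gamma E^+_\gamma,\qquad E^0_\gamma\theta_\gamma=\theta_\gamma E^0_\gamma=0.
\end{equation}

\emph{The prices $p_i$ force a block structure.}
Let $\Omega=Zw^{-1}(\varphi_0+\varphi_1)w^{-1}$ and $\Omega_1=Zw^{-1}\varphi_1w^{-1}$. Let $e_i$ project onto the $i$th coordinate of $\C^4$. The kernel of $\Delta_{p_i}$ is the range of $w^{-1}e_i$. So \eqref{eq:opt} gives
\[
e_i(\Omega_1-p_i\Omega)=(\Omega_1-p_i\Omega)e_i=0.
\]
In particular $p_ie_i\Omega e_j=e_i\Omega_1e_j=p_je_i\Omega e_j$. Hence $\Omega=\mathrm{diag}(\omega_1,\dots,\omega_4)$ and $\Omega_1=P\Omega$. Since $\Omega(e_i)=\tau(e_i)=1$, each $\omega_i$ is a state on the bounded operators on $\ell^2(\Gamma)$.

\emph{The other prices force approximate invariance.}
Fix $i>j$, and choose $\gamma\in\{0.3,0.5,0.7\}$ with $p_i>\gamma>p_j$. Write $Q=P-\gamma$, with entries $q_l$, and let $E$ be its positive spectral projection. The spectral gap of $Q$ gives $E^+_\gamma=E+\kappa E'+O(\kappa^2)$ in norm. The first-order term of $[E^+_\gamma,wQw]=0$ is $[E',Q]+[E,AQ+QA]=0$. Its $(i,j)$ block says that
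\[
E'_{ij}=\frac{q_i+q_j}{q_i-q_j}A_{ij}.
\]
Next, $Z\theta_\gamma=wQ\Omega w$. Expanding the first identity in \eqref{eq:opt} and dividing by $\kappa$ gives
\[
[E',Q\Omega]+[E,AQ\Omega+Q\Omega A]=O(\kappa).
\]
The $(i,j)$ block of the left side is
\[
q_j(E'_{ij}+A_{ij})\omega_j+q_i\omega_i(A_{ij}-E'_{ij})
=\frac{2q_iq_j}{q_i-q_j}\bigl(A_{ij}\omega_j-\omega_iA_{ij}\bigr).
\]
Thus $\|\omega_i-A_{ij}\omega_jA_{ij}\|=O(\kappa)$, with an absolute implied constant. The first column of $A$ shows that every $\omega_i$ is within $O(\kappa)$ of $\omega_1$. The remaining entries then give $\|\omega_1-u_l\omega_1u_l\|=O(\kappa)$ for $l=1,2,3$.

\emph{No state is this invariant.}
Let $R_l$ project onto the reduced words ending in $s_l$. Since $u_lR_lu_l=1-R_l$, we get $\omega_1(R_l)\ge1/2-O(\kappa)$ for each $l$. But $R_1+R_2+R_3\le1$, a contradiction for small $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bit}]
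Let $L^*_\gamma=L_{1,\gamma}(\M)=(1-\gamma)\tau(a_1)-\tau(E^+_\gamma\Delta_\gamma)$. For two labels, $L_{0,\gamma}=L_{1,1-\gamma}$. So the ensemble is $h$-hard with
\[
h=\int_0^1\frac{L^*_\gamma}{\gamma(1-\gamma)}\,d\gamma.
\]
By \eqref{eq:eff}, it suffices to prove (a), and to prove (b) with $L^*_\gamma$ in place of $L^{s(n)}_{1,\gamma}(\rho_n)$. We can then halve $c$.

Suppose that no $c>0$ works. Then there are an ultrafilter $\U$ and states $\sigma_n$ whose distinguishing advantage from $\rho_n$, against size $n^7$, tends to $0$ along $\U$, and for which the following holds. With $L^\sigma_\gamma=\lim_\U L^\infty_{1,\gamma}(\sigma_n)$, either $\lim_\U H(Y|X)_{\sigma_n}\ge h$, or $L^\sigma_\gamma\ge L^*_\gamma$ at all seven prices.

Define an isometry $J$ by $\ket{i,c,\nu_i(v)}\mapsto\ket{c,v}\otimes\ket i$. It sends each unused name to the identity vertex, with its own tag in the second factor. The map $\Phi(x)=J^\dagger(x\otimes1)J$ on $\mathcal B$ is unital and positive. So
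\[
\varphi_y(x)=\lim_\U\tr\sigma_{n,y}\Phi(x)
\]
defines positive functionals on $\mathcal B$.

We check that they have the required values on $\mathcal P$. Let $x$ be a matrix unit times a word of length $l$ in the $u_j$. Let $\hat x$ be the same expression in the oracle permutations $U_j$. The operators $\Phi(x)$ and $\hat x$ agree on every name whose radius-$l$ neighborhood has no missing edge. This property can be tested in size $O(n^6)$. By Lemma~\ref{lem:hide}(b) it holds with probability tending to $1$ under $\rho_n$, and hence under $\sigma_n$ along $\U$. Hadamard tests for $\hat x$ also have size $O(n^6)$. Therefore
\[
\varphi_y(x)=\lim_\U\tr\sigma_{n,y}\hat x=\lim_\U\tr\rho_{n,y}\hat x=\tau(xa_y).
\]

Every $0\le T\le1$ in $\mathcal B$ gives a test $\Phi(T)$ for $\sigma_n$, so
\[
L^\sigma_\gamma\le(1-\gamma)\tau(a_1)-\theta_\gamma(T).
\]
Taking $T=E^+_\gamma$ shows that $L^\sigma_\gamma\le L^*_\gamma$ for every $\gamma$. By Lemma~\ref{lem:rigid}, the inequality is strict at one of the seven prices, which excludes the second alternative. Both functions are Lipschitz, so Frenkel's formula gives
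\[
\lim_\U H(Y|X)_{\sigma_n}=\int_0^1\frac{L^\sigma_\gamma}{\gamma(1-\gamma)}\,d\gamma<h.
\]
This excludes the first alternative.
\end{proof}

\appendix
\section{Additional Calculations}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:frenkel}]
Fix a label and write $\varphi=\varphi_y$ and $L_\gamma=L_{y,\gamma}$. We show that $-D(\varphi\|\psi)=\int_0^1L_\gamma\,d\gamma/\gamma$. Compressing to the support of $\psi$ changes neither side, so assume that $\psi$ is faithful.

We use Haagerup's reduction \cite[Theorem 2.1 and its proof]{HJX10}. It provides an algebra $R\supseteq M$, a normal conditional expectation $\mathcal E:R\to M$, and increasing subalgebras $R_j$ with weak$^*$-dense union. On each $R_j$, the state $\psi\circ\mathcal E$ has a bounded invertible density with respect to a finite normal trace.

Composing $\varphi$ and $\psi$ with $\mathcal E$ changes neither side, by data processing in both directions. The relative entropies on $R_j$ converge to the one on $R$ \cite[Chapter 5]{OP93}. The losses converge by Kaplansky's theorem, and their integrals converge because $L_\gamma\le\gamma$. So we may assume that $\varphi,\psi$ have bounded densities $0\le a\le b$ with respect to a finite trace $\tau$, with $b$ invertible. In this case $L_\gamma=(1-\gamma)\tau(a)-\tau((a-\gamma b)_+)$.

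For $z\notin(-\infty,0]$, define the holomorphic function
\[
F(z)=\tau\bigl[(a+zb)\ln(a+zb)\bigr]-\tau(a+zb)\ln z-\tau\bigl[(a+zb)\ln b\bigr]-\tau(a).
\]
Writing $\ln(a+zb)=\ln z+\ln(b+a/z)$ and expanding to first order shows that $F(z)=O(1/|z|)$ at infinity.

For operators $X$ with nonnegative real part,
\[
X\ln X=\int_0^\infty\Bigl(\frac X{1+s}-X(X+s)^{-1}\Bigr)ds.
\]
This is norm-continuous in $X$, because $\|X(X+s)^{-1}\|\le1$ and the integrand is $O(s^{-2})$. Taking $X=-i(a+zb)$ shows that $F$ extends continuously to the negative axis from above. For $\gamma>0$,
\[
\operatorname{Im}F(-\gamma+i0)=-\pi\tau((\gamma b-a)_+)-\pi\tau(a-\gamma b)=-\pi\tau((a-\gamma b)_+),
\]
which vanishes for $\gamma\ge1$. The function $F$ is real on the positive axis and has only a logarithmic singularity at $0$. So Cauchy's formula gives
\[
F(z)=\int_0^1\frac{(1-\gamma)\tau(a)-L_\gamma}{z+\gamma}\,d\gamma.
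\]
As $z\downarrow0$, the left side is $D(\varphi\|\psi)-\tau(a)(\ln z+1)+o(1)$. The right side is $-\int_0^1L_\gamma\,d\gamma/\gamma-\tau(a)(\ln z+1)+o(1)$. Comparing the two proves the claim.
\end{proof}

\end{document}
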